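# Limits of Static-Melt Control Design for Screw Extrusion-Based Polymer 3D-Printing

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Screw extrusion lets a 3D printer run on polymer granules, provided that the melting front is held in place inside the barrel. Koga, Straub, Diagne and Krstic modeled the process as a two-phase Stefan problem. They designed an observer-based backstepping law on a reduced model whose melt temperature is static. This paper examines how far that design can be carried when the barrel is hotter than the melting point. If the reduced model has no unstable pole and the Péclet number is at least 4, the law makes the nonlinear two-phase plant locally exponentially stable for every positive gain. However, the reduction can create an unstable pole $\sigma_*$ in a stable plant. Under explicit lower bounds on this pole and on the Péclet number, every gain that stabilizes the reduced model then destabilizes the plant. We give an example with polyethylene data. Finally, we consider all linear time-invariant controllers that do not measure the melt. Let the length $\ell$ of the solid zone grow, with $\sigma_*$ bounded away from zero and the plant's stability margin at least of order $1/\ell$. The least peak gain with which such a controller stabilizes both linearized models is $\exp\big((1+o(1))\,\Omega/(\pi\log\Omega)\big)$, where $\Omega=\sigma_*\ell^2/\alpha_s$ and $\alpha_s$ is the diffusivity of the solid. Either model alone needs a gain of at most $e^{O(\ell)}$.*

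## 1 Introduction

Printers fed by a screw extruder melt their raw material while they deposit it. A steady supply of filament therefore requires a steady amount of melt in the chamber, which leads to the control of a moving interface. For models based on mass balance, this problem was treated by delay compensation in [3]. A thermal description by a Stefan problem with convection and barrel heating was developed in [1,2].

On the control side, backstepping output feedback for the one-phase Stefan problem was established in [4]. The two-phase problem was stabilized from one boundary in [5], which also proves robustness to leaving the second phase out of the control law. That model has no convection or barrel heating, and its equilibrium temperature is uniform. Two-phase designs with an input for each phase appear in [6,7].

The closest work is [1]. Its control law is derived with the melt temperature held at its steady profile. Its stability theorem assumes in addition that the barrel is at the melting point and that no heat enters at the nozzle. The two-phase plant with a hot barrel is studied there only by simulation.

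This paper adds to [1] by:

- proving local stability of that plant for every gain, under an explicit sign condition and a mild bound on the Péclet number,
- showing that the same law can destabilize a stable plant when the sign condition fails,
- and finding, for long solid zones, the sharp asymptotic cost of any linear time-invariant redesign that must stabilize both the reduced model and the plant without measuring the melt.

The last result uses several classical ideas. Stabilizing two plants is equivalent to stabilizing a third one by a stable controller [8]. Such problems were treated by taking logarithms in [9], and for delay systems in [10]. Our construction combines a minimum-phase filter in the sense of Bode [11] with the pole cancellation used in predictors [12]. We are not aware of an earlier cost law of order $\ell^2/\log\ell$ for a diffusion process.

Section 2 recalls the model and the control law, and Section 3 derives the characteristic function. Stability is proved in Section 4 and instability in Section 5. Section 6 contains the lower bound and the matching construction. Section 7 gives the example, and Section 8 concludes.

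## 2 Thermodynamic Model and Output Feedback Law

Granules occupy $0<x<s(t)$ and melt occupies $s(t)<x<L$. For $i\in\{s,l\}$, the plant of [1] is

$$\partial_tT_i=\alpha_i\partial_x^2T_i-b\,\partial_xT_i+h_i(T_b-T_i),\qquad T_i(s(t),t)=T_m,\tag{1}$$

$$k_s\partial_xT_s(0,t)=-q_f(t),\qquad k_l\partial_xT_l(L,t)=q_m^*,\tag{2}$$

$$\dot s=\beta\,(k_s\partial_xT_s-k_l\partial_xT_l)(s(t),t).\tag{3}$$

Here $b$ is the screw speed, $T_b$ the barrel temperature, $T_m$ the melting point and $q_f$ the input. The coefficients are $\alpha_i=k_i/(\rho_ic_i)$, $h_i=\bar h_i/(\rho_ic_i)$ and $\beta=1/(\rho_s\Delta H)$. The model is *valid* while $T_s\le T_m\le T_l$. The following assumption is in force throughout.

**Assumption 1.** $r:=T_b-T_m>0$, $b>0$, $h_l>0$, $h_s\ge0$ and $q_m^*\ge0$.

Let $\ell\in(0,L)$ be the setpoint, with steady profiles $T_{i,\rm eq}$ and steady input $q_f^*=-k_sT_{s,\rm eq}'(0)$. The profiles are extended past $\ell$ as solutions of their differential equations. We write

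$$\alpha=\alpha_s,\quad \gamma=\frac b{2\alpha},\quad \lambda=h_s+\alpha\gamma^2,\quad \mathrm{Pe}=\frac{b\ell}{\alpha},\quad X=s-\ell,$$

$$C=k_sT_{s,\rm eq}'(\ell)=k_lT_{l,\rm eq}'(\ell),\qquad \eta=\beta C,$$

$$A=\beta\,(k_sT''_{s,\rm eq}-k_lT''_{l,\rm eq})(\ell)=\eta b\Big(\frac1{\alpha_s}-\frac1{\alpha_l}\Big)+\beta r(\bar h_l-\bar h_s).\tag{4}$$

The observer state $\hat T_s$ satisfies (1) with $i=s$, together with

$$\partial_x\hat T_s(0,t)=-q_f/k_s-\gamma(T_s-\hat T_s)(0,t).$$

The control law with gain $c$ is

$$q_f=q_f^*-\gamma k_s\big(T_s(0,t)-T_{s,\rm eq}(0)\big)-\frac{\beta k_s}{\alpha}\int_0^{s}f\,(\hat T_s-T_{s,\rm eq})\,dx+f(s)X,\tag{5}$$

where $f(x)=(c/\beta)e^{-\gamma x}m'(x)$ and

$$\alpha m''+\eta m'=\mu m,\qquad m(0)=0,\quad m'(0)=1,\qquad \mu=\lambda+A-\eta\gamma.\tag{6}$$

This is the law (82) of [1], whose kernel is $\phi(-x)=-(c/\beta)e^{-\gamma x}m(x)$. It was designed for the *reduced model*, in which $T_l$ is replaced by $T_{l,\rm eq}$ in (3).

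## 3 Steady-State and Linearized Analysis

### 3.1 Validity of the steady state

**Lemma 1.** *We have $C>0$, $T_{l,\rm eq}>T_m$ on $(\ell,L]$, and $T'_{s,\rm eq}>0$ on $[0,\ell]$.*

*Proof.* The function $y=T_{l,\rm eq}-T_m$ satisfies $-\alpha_ly''+by'+h_ly=h_lr>0$, with $y(\ell)=0$ and $y'(L)\ge0$. The maximum principle and Hopf's lemma give the first two claims. In the solid, $(e^{-2\gamma x}T'_{s,\rm eq})'\le0$ as long as $T_{s,\rm eq}\le T_b$. Integrating backward from $\ell$ gives the third. ∎

### 3.2 Transfer functions

Put $u=-k_s(T_s-T_{s,\rm eq})$, $v=-k_l(T_l-T_{l,\rm eq})$ and

$$J=\beta(u_x-\gamma u)(0,t)=\beta\big[q_f-q_f^*+\gamma k_s(T_s(0,t)-T_{s,\rm eq}(0))\big].$$

In the linearized plant, $u$ and $v$ solve the homogeneous forms of the PDEs in (1), and

$$u(\ell)=v(\ell)=CX,\qquad v_x(L)=0,\qquad \dot X=AX-\beta u_x(\ell)+\beta v_x(\ell)+d.$$

The heat disturbance $d$ at the interface is zero except in Section 6.

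Let $\sigma$ be the Laplace variable, with $\operatorname{Re}\sigma\ge0$. Set

$$\kappa=\sqrt{(\sigma+\lambda)/\alpha},\qquad \kappa_0=\sqrt{\lambda/\alpha},\qquad \chi(x)=\frac{\cosh\kappa x}{\cosh\kappa\ell}.$$

Note that $\operatorname{Re}\kappa\ge\kappa_0$ and $\kappa_0\ell\ge\mathrm{Pe}/2$. The solid profile is

$$\beta e^{-\gamma x}u(x)=\eta e^{-\gamma\ell}\chi(x)X-\frac{\sinh\kappa(\ell-x)}{\kappa\cosh\kappa\ell}J.\tag{7}$$

The melt profile is $v=CXv_\sigma$, where $\alpha_lv_\sigma''-bv_\sigma'=(h_l+\sigma)v_\sigma$, $v_\sigma(\ell)=1$ and $v_\sigma'(L)=0$. Hence

$$(P+M)X+RJ=d,\tag{8}$$

where

$$P=\sigma-A+\eta(\gamma+\kappa\tanh\kappa\ell),\qquad M=-\eta v_\sigma'(\ell),\qquad R=\frac{e^{\gamma\ell}}{\cosh\kappa\ell}.$$

The linearized reduced model is (8) with $M$ deleted. Our results are governed by the number

$$\Theta:=-P(0)=A-\eta(\gamma+\kappa_0\tanh\kappa_0\ell).\tag{9}$$

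**Lemma 2.** *For $\operatorname{Re}\sigma\ge0$, $\operatorname{Im}\sigma\ge0$ and real $x\ge0$,*

$$\operatorname{Re}P(\sigma)\ge P(\operatorname{Re}\sigma)\ge\operatorname{Re}\sigma-\Theta,\qquad \operatorname{Im}P(\sigma)\ge\operatorname{Im}\sigma,$$

$$|\sigma-x|\le|P(\sigma)-P(x)|\le P'(0)|\sigma-x|,$$

$$\operatorname{Re}M(\sigma)\ge M(0)>0,\qquad \operatorname{Im}M(\sigma)\ge0.$$

*Proof.* With $t_k=\lambda+\alpha(k+\frac12)^2\pi^2/\ell^2$, the partial fraction expansion of $\tanh$ reads

$$\kappa\tanh\kappa\ell=\frac2\ell\sum_{k\ge0}\Big(1-\frac{t_k-\lambda}{\sigma+t_k}\Big).$$

The first line follows term by term. The expansion also shows that $(P(\sigma)-P(x))/(\sigma-x)$ has real part at least 1 and modulus at most $P'(0)$.

Green's identity gives

$$M(\sigma)=\frac\eta{\alpha_l}\int_\ell^Le^{-b(x-\ell)/\alpha_l}\big(\alpha_l|v_\sigma'|^2+(h_l+\sigma)|v_\sigma|^2\big)dx.$$

The last line follows because $v_0$ minimizes the integral with $\sigma=0$ among functions equal to 1 at $\ell$. ∎

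If $\Theta>0$, then $P$ has exactly one zero $\sigma_*$ in the right half-plane, and this zero is real and simple. It is an unstable pole of the reduced model. If also $\Theta<M(0)$, then $P+M$ has no zero in the closed right half-plane, so the pole is an artifact of the reduction.

### 3.3 Characteristic function of the closed loop

Define

$$G=\frac1\alpha\int_0^\ell m'(x)\frac{\sinh\kappa(\ell-x)}{\kappa\cosh\kappa\ell}dx=\frac1\alpha\int_0^\ell m(x)\chi(\ell-x)\,dx,$$

$$B=m'(\ell)+\frac\eta\alpha\int_0^\ell m'\chi\,dx,\qquad H=\frac B{\cosh\kappa\ell},\qquad \mathcal D=(P+M)(1+cG)+cH.$$

Two integrations by parts and (6) give

$$(\alpha\kappa^2-\mu)G=1-\frac{m'(\ell)}{\cosh\kappa\ell}-\frac\eta\alpha\int_0^\ell m'(x)\chi(\ell-x)\,dx.$$

Add $\eta\kappa\tanh(\kappa\ell)G$ to both sides, using the first form of $G$ on the right. Since $P=\alpha\kappa^2-\mu+\eta\kappa\tanh\kappa\ell$, the addition formula for $\cosh$ yields

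$$PG+H=1,\qquad\text{and hence}\qquad P\mathcal D=(P+c)(P+M)-cMH.\tag{10}$$

Deleting $M$ turns $\mathcal D$ into $P+c$. Thus the law stabilizes the linearized reduced model exactly when $c>\Theta$.

For the nonlinear plant we fix the interface by $x=y+X\zeta(y)$, where $\zeta$ is smooth, equals 1 near $\ell$, and vanishes near $0$ and $L$. Put

$$\theta_i(y,t)=T_i(x,t)-T_{i,\rm eq}(y),\qquad e(y,t)=(T_s-\hat T_s)(x,t),$$

$$\Phi=\|\theta_s\|_{H^2}+\|\theta_l\|_{H^2}+\|e\|_{H^2}+|X|.$$

*Locally exponentially stable* means that $\Phi(t)\le M_0e^{-d_0t}\Phi(0)$ for some $M_0,d_0>0$, whenever the initial data satisfy the boundary conditions and $\Phi(0)$ is small. *Unstable* means that some nonstationary solution on $(-\infty,0]$ has $\Phi(t)\to0$ as $t\to-\infty$.

**Lemma 3.** *The nonlinear closed loop is locally exponentially stable if $\mathcal D$ has no zero with $\operatorname{Re}\sigma\ge0$. It is unstable if $\mathcal D$ has a zero with $\operatorname{Re}\sigma>0$.*

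*Proof.* We use the principle of linearized stability [13, Theorems 9.1.2 and 9.1.3] for $\dot z=\mathcal Az+\mathcal G(z)$. Let $\mathcal A$ be densely defined and sectorial, with compact resolvent. Let $\mathcal G$ be smooth from a neighborhood of 0 in $D(\mathcal A)$ into the base space, with $\mathcal G(0)=0$ and $\mathcal G'(0)=0$. Spectrum in the open left half-plane then gives local exponential stability in $D(\mathcal A)$. An eigenvalue with positive real part gives a nontrivial backward solution tending to 0.

In the variables $(\theta_s,\theta_l,e,X)$, our vector field is smooth near 0 from $(H^2)^3\times\mathbb R$ to $(L^2)^3\times\mathbb R$. All boundary conditions are linear and homogeneous except

$$\theta_s'(0)-\gamma\theta_s(0)=\mathcal N(\theta_s-e,X),$$

where $\mathcal N$ is smooth near 0 in $L^2\times\mathbb R$ and $\mathcal N(0)=0$.

Choose a smooth $p$ supported near $y=0$, with $p'(0)-\gamma p(0)=1$ and small $L^2$ norm. Replacing $\theta_s$ by $\theta_s-p\mathcal N$ is a local diffeomorphism of both spaces, and it makes the remaining condition homogeneous. The linear part is then $\operatorname{diag}(\alpha_s\partial_y^2,\alpha_l\partial_y^2,\alpha_s\partial_y^2,0)$ plus lower-order and finite-rank terms. These terms are relatively compact, so the principle applies.

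It remains to find the eigenvalues with $\operatorname{Re}\sigma\ge0$, which can be done in the variables $(u,v,e,X)$. The linearized observer error is autonomous with spectrum below $-\lambda$, so $e=0$. Substituting (7) into the linearization of (5) gives

$$(1+cG)J=ce^{-\gamma\ell}BX.\tag{11}$$

The determinant of (8) and (11) is $\mathcal D$. ∎

## 4 Stability for Every Control Gain

**Theorem 1.** *Let $\mathrm{Pe}\ge4$ and $\Theta\le0$. For every $c>0$, the two-phase plant (1)–(3) with the observer and the law (5) is locally exponentially stable. For small $\Phi(0)$, the model remains valid and $q_f(t)<0$ for all $t\ge0$.*

*Proof.* We first show that $|H|\le1$ for $\operatorname{Re}\sigma\ge0$. Put $\epsilon=\eta/\alpha$ and $n=m'+\epsilon m$.

Suppose that $\mu\ge0$. Let $\nu\ge0$ solve $\alpha\nu^2+\eta\nu=\mu$, and put $\nu'=\nu+\epsilon$. Then

$$m'=\frac{\nu e^{\nu x}+\nu'e^{-\nu'x}}{\nu+\nu'}>0,\qquad n=\frac{\nu'e^{\nu x}+\nu e^{-\nu'x}}{\nu+\nu'}\le e^{\nu x}.\tag{12}$$

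As a function of $\sigma+\lambda$, $\chi(x)$ is the Laplace transform of a probability measure. This is the classical formula for the exit time of Brownian motion from $(-\ell,\ell)$. Hence $B$ and $H=\chi(0)B$ are Laplace transforms of positive measures, and

$$|H(\sigma)|\le H(\operatorname{Re}\sigma)\le H(0).\tag{13}$$

Since $G(0)>0$, (10) gives $H(0)=1+\Theta G(0)\le1$.

Suppose that $\mu<0$. Then $(n^2-\mu m^2/\alpha)'=2\epsilon\mu m^2/\alpha\le0$, so $|n|\le1$. Solving $m'+\epsilon m=n$ gives $|\epsilon m|\le1$. Moreover,

$$B=n(\ell)-\epsilon\int_0^\ell m\chi'\,dx,\qquad \int_0^\ell|\chi'|\,dx\le\frac{|\kappa|}{\operatorname{Re}\kappa}\le\sqrt2.$$

Therefore $|H|\le(1+\sqrt2)/\sinh2<1$.

By symmetry we may take $\operatorname{Im}\sigma\ge0$. Whenever $\operatorname{Re}P\ge0$ and $P\ne0$, Lemma 2 places $P$ and $M$ in the closed first quadrant, and so

$$|P+c|\,|P+M|>c|M|.\tag{14}$$

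Here $\operatorname{Re}P\ge-\Theta\ge0$. Thus (10) and (14) show that $\mathcal D\ne0$ wherever $P\ne0$. If $P(\sigma)=0$, then $\sigma=0$ and $\Theta=0$. In that case $\mu>0$, and $\mathcal D(0)=M(0)(1+cG(0))+c>0$.

Lemma 3 gives stability. The remaining claims follow from Lemma 1 and the embedding $H^2\subset C^1$. ∎

By (4) and (9), the condition $\Theta\le0$ holds whenever $\bar h_l\le\bar h_s$ and $\alpha_l\le2\alpha_s$. When the reduced model has an artificial pole, the law can be repaired by changing one constant.

**Corollary 1.** *Let $0<\Theta<M(0)$. If $A$ is replaced by $A-\Theta$ in (6), the conclusions of Theorem 1 hold for every $c>0$.*

*Proof.* For the new kernel, $\mu>0$, and (10) holds with $(P+\Theta,M-\Theta)$ in place of $(P,M)$. Both new functions map the first quadrant into itself, so the preceding proof applies. ∎

## 5 Destabilization by the Backstepping Law

For $\Theta>0$, put

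$$\kappa_*=\kappa(\sigma_*),\qquad \vartheta=(\kappa_*-\kappa_0)\ell.$$

When convection dominates, $\vartheta$ is close to $\sigma_*$ times the transit time $\ell/b$.

**Theorem 2.** *Let $\mathrm{Pe}\ge200$, $0<\Theta<M(0)$ and $\vartheta\ge5.2$. The two-phase closed loop under (5) is locally exponentially stable for $c=0$, and it is unstable for every*

$$c\ge160\,\Theta e^{-\vartheta}.$$

*In particular, it is unstable for every gain that stabilizes the linearized reduced model.*

*Proof.* For $c=0$ we have $\operatorname{Re}\mathcal D\ge M(0)-\Theta>0$. The last claim follows from the second, since $160e^{-5.2}<1$. By (10) and Lemma 3, it suffices to find a nonreal $\sigma$ with $\operatorname{Re}\sigma>0$ at which

$$W:=\frac{cMH}{(P+c)(P+M)}=1.$$

For $(x,\theta)\in[0,\sigma_*]\times[\pi,5\pi]$, put

$$a=\sqrt{(x+\lambda)\ell^2/\alpha+\theta^2},\qquad \omega=2\alpha a\theta/\ell^2,\qquad \sigma=x+i\omega.$$

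Then $\kappa\ell=a+i\theta$. Since $\kappa_0\ell\ge100$, we have $\omega/(x+\lambda)<0.32$.

*Estimate of $B$.* From $P(\sigma_*)=0$ we get $\mu>0$ and $\nu\le\kappa_*$. By (10), $B(\sigma_*)=\cosh\kappa_*\ell$. The function $B$ is decreasing and convex on $[-\lambda,\infty)$, and (12) gives

$$B(-\lambda)=n(\ell)\le2\cosh\kappa_*\ell\le2B(x).$$

Convexity now gives $|B'(x)|\le B(x)/(x+\lambda)$. Because $B$ is the transform of a positive measure,

$$|B(\sigma)-B(x)|\le\omega|B'(x)|\le0.32\,B(x).\tag{15}$$

*The edges $\theta=\pi$ and $\theta=5\pi$.* By (15), $H=2Be^{-\kappa\ell}/(1+e^{-2\kappa\ell})$ has a continuous argument with $|\arg H+\theta|<0.4$. By Lemma 2, $\arg M\in[0,\pi/2)$, while $\arg(P+c)$ and $\arg(P+M)$ lie in $(0,\pi)$. Hence $\arg W>-4\pi$ for $\theta=\pi$, and $\arg W<-4\pi$ for $\theta=5\pi$.

*The edge $x=\sigma_*$.* Here $\operatorname{Re}P\ge0$, so (13) and (14) give $|W|<H(\sigma_*)=1$.

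*The edge $x=0$.* Here $a\le\kappa_0\ell+1.24$, so

$$|H|\ge0.68\,\frac{\cosh\kappa_*\ell}{\cosh a}>\frac{e^\vartheta}6.$$

For real $\kappa\ge\kappa_0$, the derivative of $\kappa\tanh\kappa\ell$ lies in $[1,1.001]$. Therefore

$$\Theta\ge(2\alpha\kappa_0+\eta)\frac\vartheta\ell,\qquad P'(0)\le1.001\,\frac{2\alpha\kappa_0+\eta}{2\alpha\kappa_0}.$$

It follows that $\omega P'(0)\le16\Theta/\vartheta$, and hence $|P|\le4.08\,\Theta$. Since $|M|>\Theta$,

$$\frac{|P+c|}{c}\,\frac{|P+M|}{|M|}\le5.08\Big(e^{-5.2}+\frac{4.08}{160}\Big)e^\vartheta<\frac{e^\vartheta}6.$$

Thus $|W|>1$ on this edge.

The Poincaré–Miranda theorem, applied to $(\log|W|,\arg W+4\pi)$, gives an interior point of the rectangle at which $W=1$. ∎

## 6 Lower Bound for Linear Controllers

We now ask whether a different design for the reduced model could avoid this failure. By (7), the solid temperature is determined by $X$ and $J$ in the same way in both models. A linear time-invariant controller that measures only the interface and the solid temperature therefore takes the form $J=K(\sigma)X$. We allow any $K$ that is meromorphic in $\operatorname{Re}\sigma>0$.

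Let the index 0 refer to the reduced model and the index 1 to the plant. The transfer functions from $d$ to $X$ and to $J$ are

$$S_0=\frac1{P+RK},\qquad S_1=\frac1{P+M+RK},\qquad Q_i=KS_i.$$

We say that $K$ *stabilizes* model $i$ if $S_i$ and $Q_i$ are analytic and bounded in $\operatorname{Re}\sigma>0$. Its *peak gain* on that model is $\|Q_i\|_\infty$.

**Assumption 2.** We let $\ell\to\infty$ with $L-\ell$ and the other data fixed, except that $h_s$ may vary in a bounded set. We require $\liminf\Theta>0$ and $\liminf\ell\,(M(0)-\Theta)>0$.

Under this assumption $\eta$ and $M$ do not depend on $\ell$, and $P'(0)$ is bounded. By Lemma 2, $\Theta/P'(0)\le\sigma_*\le\Theta$. Hence

$$\Omega:=\sigma_*\ell^2/\alpha\asymp\ell^2.$$

Each model alone can be stabilized with peak gain at most $e^{O(\ell)}$. For the plant, take $K=0$. For the reduced model, take (11) with $c=2\Theta$, which gives $Q_0=ce^{-\gamma\ell}B/(P+c)$ and $\|Q_0\|_\infty\le2e^{\kappa_*\ell}$. The main theorem gives the cost of stabilizing both.

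**Theorem 3.** *Let Assumption 2 hold and let $0<\varepsilon<1$. The following statements hold for all large $\ell$.*

*(i) Every $K$ that stabilizes both linearized models satisfies*

$$\min_{i=0,1}\|Q_i\|_\infty\ge\exp\Big((1-\varepsilon)\frac{\Omega}{\pi\log\Omega}\Big).$$

*(ii) Some $K$, real on the real axis, stabilizes both linearized models and satisfies*

$$\max_{i=0,1}\|Q_i\|_\infty\le\exp\Big((1+\varepsilon)\frac{\Omega}{\pi\log\Omega}\Big).$$

The proof occupies the rest of this section. Put $w=\sigma/\sigma_*$ and $g(w)=(w-1)/(w+1)$. For $\Lambda>0$ and $y_0=2\Lambda^2/\Omega$, we shall use the integral

$$\frac2\pi\int_{y_0}^\infty\frac{\sqrt{\Omega y/2}-\Lambda}{y^2}\,dy=\frac\Omega{\pi\Lambda}.\tag{16}$$

### 6.1 Obstruction for zero-free functions

**Lemma 4.** *Fix $0<\varepsilon<1$ and $j\in\{1,-1\}$, and let $\Lambda=(1-\varepsilon)\Omega/(\pi\log\Omega)$. For large $\Omega$, no zero-free analytic function $F$ on $\operatorname{Re}w>0$ satisfies both $|F|\le e^\Lambda$ and*

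$$|Fg^{-j}-1|\le e^{\Lambda-\operatorname{Re}\sqrt{\Omega w}}\qquad\text{for }|w|\ge3.\tag{17}$$

*Proof.* Suppose that $F$ exists. Set

$$\delta=\varepsilon/2,\qquad \Lambda_1=\Lambda+\sqrt\Omega,\qquad y_0=2\Lambda_1^2/\Omega,\qquad \tau=\Omega/(\pi\Lambda_1).$$

Then $y_0\to\infty$, $y_0=o(\Omega)$ and $\tau\sim\log\Omega/(1-\varepsilon)$. The function

$$\psi=\frac{w^2-1}2\,\frac{F'}F-j=\frac{w^2-1}2\big(\log(Fg^{-j})\big)'\tag{18}$$

is analytic in $\operatorname{Re}w>0$, and $|\psi(1)|=1$.

The function $V=\Lambda+1-\log|F|$ is harmonic and at least 1. For any $x_0\ge1$, Harnack's inequalities in the half-plane give

$$\Big|\frac{F'}F\Big|\le\frac{V(w)}{\operatorname{Re}w},\qquad V(w)\le V(x_0)\frac{|w+x_0|^2}{x_0\operatorname{Re}w}.$$

Consequently,

$$|\psi|\le x_0V(x_0)\delta^{-2}|w+1|^4\qquad\text{for }\operatorname{Re}w\ge\delta.$$

Next let $w=\delta+iy$ with $|y|\ge y_0$. On the disc of radius $\delta/2$ about $w$, the right side of (17) is at most $e^{-\sqrt\Omega/4}e^{\Lambda_1-\sqrt{\Omega|y|/2}}$. Cauchy's estimate in (18) then gives, for large $\Omega$,

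$$|\psi(w)|\le|w+1|^4e^{\Lambda_1-\sqrt{\Omega|y|/2}}.$$

Apply the Poisson inequality in $\operatorname{Re}w>\delta$ to the bounded function $\psi/(w+1)^4$. By (16), for real $w\in(\delta,y_0]$,

$$\frac{|\psi(w)|}{(w+1)^4}\le\frac{x_0V(x_0)}{\delta^2}\exp\Big(-\frac{\tau(w-\delta)}{1+w^2/y_0^2}\Big).\tag{19}$$

We use (19) twice. First take $x_0=y_0$. Since $\sqrt{\Omega y_0}=\sqrt2\Lambda_1$, (17) gives $(Fg^{-j})(y_0)=1+o(1)$, and so $V(y_0)\le\Lambda+2$. For $6\le w\le y_0$ we obtain

$$|\psi(w)|\le(w+1)^4\,\Omega^{2-(w-1)/2}.$$

Integrating $2\psi/(w^2-1)$ over $[6,y_0]$ now shows that $|F(6)|=(5/7)^j(1+o(1))$. Hence $V(6)\le\Lambda+2$.

Second, take $x_0=6$ and $w=1$. Then (19) gives $(1-\delta)\tau\le(1+o(1))\log\Omega$. This is impossible, because $1-\delta>1-\varepsilon$. ∎

### 6.2 Matching construction

**Lemma 5.** *Fix $\varepsilon>0$ and let $\Lambda=(1+\varepsilon)\Omega/(\pi\log\Omega)$. For large $\Omega$ there is an analytic function $F$ on $\operatorname{Re}w>0$, real on the real axis, such that, uniformly in $w$,*

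$$|F|\ge e^{-o(\Lambda)},\qquad |F-g|\le|w+1|^{-2}e^{\Lambda+o(\Lambda)-\operatorname{Re}\sqrt{\Omega w}}.$$

*Proof.* Put $y_0=2\Lambda^2/\Omega$ and $\tau=\Omega/(\pi\Lambda)=\log\Omega/(1+\varepsilon)$. Then $\tau e^\tau=o(\Lambda)$. Define

$$E(w)=\frac4{w+4}\exp\Big(-\frac{2w}\pi\int_{y_0}^\infty\frac{\sqrt{\Omega y/2}-\Lambda}{w^2+y^2}\,dy\Big).$$

In the right half-plane, the real part of the exponent is minus the Poisson integral of $(\sqrt{\Omega|y|/2}-\Lambda)_+$. The Poisson integral of $\sqrt{\Omega|y|/2}$ is $\operatorname{Re}\sqrt{\Omega w}$. Hence

$$|E(w)|\le\frac4{|w+4|}\min\{1,e^{\Lambda-\operatorname{Re}\sqrt{\Omega w}}\}.\tag{20}$$

The formula for $E$ is also analytic on $|w|\le3$, where its exponent is $-\tau w+o(1)$ by (16). Thus $|E'/E|\le2\tau$ on $|w|\le2$, and $0<1/E(t)\le2e^\tau$ for $t\in[-1,1]$. Set

$$F=e^\varphi,\qquad \varphi(w)=\int_{-1}^1\frac{E(w)/E(t)-1}{w-t}\,dt.$$

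The singularity at $w=t$ is removable, so $F$ is analytic.

For $|w|\le2$ and $\operatorname{Re}w>0$, the inequality $|e^z-1|\le|z|\max\{1,|e^z|\}$ gives $|\varphi|\le8\tau e^\tau$. Both claims follow there, since $\Lambda\ge\sqrt{2\Omega}$.

For $|w|\ge2$ we have $\varphi=\log g+\varphi_1$, with

$$|\varphi_1|\le8e^\tau|E(w)|/|w|\le4e^\tau.$$

Then $|F|\ge\frac13e^{-4e^\tau}$ and $|F-g|\le|\varphi_1|e^{4e^\tau}$. The claims follow from (20). ∎

### 6.3 Proof of Theorem 3

Since $|\kappa\ell-\sqrt{\Omega w}|\le\kappa_0\ell$, we have, uniformly in the half-plane,

$$\log|R|=-\operatorname{Re}\sqrt{\Omega w}+O(\ell).$$

Solving the equation for $v_\sigma$ shows that $M=O(|w+1|^{1/2})$. Lemma 2 and Assumption 2 give

$$|M|\ge M(0),\qquad |P/g|\asymp|w+1|,\qquad \ell^{-1}|w+1|\lesssim|P+M|\lesssim|w+1|.$$

Factors $e^{O(\ell)}$ are negligible, because $\ell=o(\Omega/\log\Omega)$.

(i) From $1/S_1-1/S_0=M$ we get $(1+MS_0)(1-MS_1)=1$. Both factors are analytic, so neither vanishes. Using $PS_0+RQ_0=1$ and $(P+M)S_1+RQ_1=1$, we obtain the zero-free analytic functions

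$$F_1=\frac gP(P+M)(1-MS_1)=g\Big(1+\frac{MR}PQ_1\Big),$$

$$F_0=\frac{P(1+MS_0)}{g(P+M)}=g^{-1}\Big(1-\frac{MR}{P+M}Q_0\Big).$$

Division by the Blaschke factor $g$ preserves the supremum norm when the quotient is analytic. Hence, if $\|Q_i\|_\infty$ were below the bound in (i), $F_i$ would satisfy both conditions of Lemma 4 with $\varepsilon/2$ in place of $\varepsilon$. Here $j=1$ for $i=1$, and $j=-1$ for $i=0$. This contradicts the lemma.

(ii) Take $F$ from Lemma 5 with $\varepsilon/2$ in place of $\varepsilon$, and define

$$Q_1=\frac{(F-g)P}{gMR},\qquad K=\frac{(P+M)Q_1}{1-RQ_1}.$$

Then $|Q_1|\le e^{\Lambda+o(\Lambda)}/|w+1|$. The denominator of $K$ tends to 1 at infinity, so $K$ is meromorphic. Since $P+MRQ_1=FP/g$, direct substitution gives $KS_1=Q_1$ and

$$S_1=\frac{1-RQ_1}{P+M},\qquad S_0=\frac{g(1-RQ_1)}{FP},\qquad Q_0=\frac{g(P+M)}{FP}Q_1.$$

These functions are analytic and bounded, and $|Q_0|\le e^{\Lambda+o(\Lambda)}/|w+1|$. ∎

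## 7 Numerical Example

We use the polyethylene data and the slow operating mode of [1], listed in Table 1.

**Table 1.** Data from [1].

| Quantity | Value |
|---|---|
| $k_s,\ k_l$ | $0.373,\ 0.324$ W m⁻¹K⁻¹ |
| $\rho_s,\ \rho_l$ | $955,\ 780$ kg m⁻³ |
| $c_s,\ c_l$ | $1895,\ 2640$ J kg⁻¹K⁻¹ |
| $\Delta H$ | $39000$ J kg⁻¹ |
| $T_m,\ T_b$ | $135,\ 145$ °C |
| $q_m^*$ | $100$ W m⁻² |
| $L,\ b,\ c$ | $10$ cm, $2$ mm s⁻¹, $0.2$ s⁻¹ |

The heat transfer coefficients are not reported in [1], and they decide the outcome. These data have $\alpha_l<\alpha_s$. If $\bar h_l\le\bar h_s$, Theorem 1 therefore gives local stability for every gain and every setpoint $\ell\ge0.42$ mm.

Now choose $\ell=9$ cm, $h_s=0.05$ s⁻¹ and $h_l=3$ s⁻¹, so that the melt exchanges heat with the barrel much faster than the granules do. The roots of $\alpha_lq^2-bq-h_l=0$ are $q_1=14066.6$ m⁻¹ and $q_2=-1355.46$ m⁻¹. We have $q_1(L-\ell)>140$ and $\kappa_0\ell>438$. Hence the identities

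$$C=k_lr|q_2|,\qquad M(0)=\eta|q_2|,\qquad \tanh\kappa_0\ell=1$$

hold with relative error below $10^{-50}$. In SI units,

$$\gamma=4851.81,\quad \kappa_0=4876.75,\quad \eta=1.17914\times10^{-4},\quad A=1.27972,$$

$$\mathrm{Pe}=873,\qquad \Theta=0.1326,\qquad M(0)=0.1598.$$

Solving $\alpha(\kappa_*^2-\kappa_0^2)+\eta(\kappa_*-\kappa_0)=\Theta$ gives $\kappa_*-\kappa_0=61.93$ m⁻¹, so $\vartheta=5.574$. The steady state is valid, with an inlet temperature of about 40 °C.

Theorem 2 applies. The plant is stable at zero gain and unstable for every $c\ge0.081$ s⁻¹. In particular, the gain $c=0.2$ s⁻¹ used in [1] stabilizes the linearized reduced model and destabilizes this plant. The modified law of Corollary 1 stabilizes it locally for every positive gain.

The same data also generate families that satisfy Assumption 2. The Wronskian of $v_0$ and $T'_{l,\rm eq}$ gives

$$M(0)-\Theta=\beta r\bar h_s+\eta(\kappa_0\tanh\kappa_0\ell-\gamma)+\beta k_le^{-b(L-\ell)/\alpha_l}v_0(L)T''_{l,\rm eq}(L).$$

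The last term is positive here, because $T_{l,\rm eq}(L)>T_b$, and it is below $10^{-50}$ s⁻¹. Thus Assumption 2 holds with $L-\ell=1$ cm and $h_s$ fixed. It also holds with $h_s\ell$ fixed, which keeps the inlet temperature bounded. Theorem 3 is asymptotic and gives no numerical bound at $\ell=9$ cm.

## 8 Conclusions

For a hot barrel and $\mathrm{Pe}\ge4$, the law of [1] locally stabilizes the two-phase extruder at every positive gain, provided that the reduced model has no unstable pole. An artificial pole can make the same law destabilize a stable plant. Under Assumption 2, any linear time-invariant controller that stabilizes both linearized models without measuring the melt has a logarithmic peak gain of at least $(1-o(1))\,\Omega/(\pi\log\Omega)$, and the constant $1/\pi$ is sharp. Corollary 1 avoids this cost by dropping the requirement that the reduced model be stabilized. Global stability, and the behavior of the original law for $0<\vartheta<5.2$, are not settled here.
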